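\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The price of not knowing the cutting point\\ of a continuous gold standard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous gold standard defines a different diagnostic problem for each
cutting point. Under joint normality one score is optimal for all of them. We
determine how much of this survives when nothing is assumed about the joint
distribution. Let the prevalence range over $[\alpha,\beta]$, with
$\alpha\le1-\beta$ by symmetry, and put $\tau=\min(\beta,1-\beta)$. If each
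cutting point separately admits a score with AUC above
\[
1-\frac{1-\beta}{2(1-\tau)+\log(\tau/\alpha)},
\]
then a single score beats chance at all of them. This constant is best possible
for every range. We also show that a suitable maximizer of the integrated AUC is
within an explicit distance of the optimal AUC at all cutting points at once. The
distance is the exact minimax regret whenever
$\beta\{5+\log(\beta/\alpha)\}\le2$, and exceeds it by less than 8\% whenever
$\beta\le1/2$. For general sets of cutting points it is governed by the
magnitude, or effective number of points, of the set of log-prevalences. Linear
combinations can lose much more. For them we obtain bounds that coincide in the
limit of rare conditions.
\end{abstract}

\begin{keyword}
ROC curve \sep Integrated AUC \sep Continuous gold standard \sep Minimax regret
\sep Magnitude
\end{keyword}
\end{frontmatter}

\section{Introduction}

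The area under the ROC curve (AUC) measures how well a score separates cases from
controls, so it presupposes agreement on who is a case. Many conditions are
defined by cutting a continuous measurement, as diabetes is by glycosylated
hemoglobin, and the cutting point differs between guidelines and changes over
time. The same issue arises in prognosis, where the measurement is a survival
time and the cutting point is a horizon \citep{HLP}. One would like to build a
single score that remains good whichever cutting point is adopted.

\citet{Obu} proposed a concordance index that needs no cutting point.
\citet{WC} proposed to average the AUC over cutting points, obtaining an index
$AUC_I$, and to combine variables by maximizing it. Extending \citet{SL}, they
showed that under joint normality the best linear combination does not depend on
the cutting point. Without normality, they gave an algorithm for maximizing the
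average but no guarantee at the individual cutting points. \citet{CRV} and
\citet{CA} studied when a score optimal at every cutting point exists. This
requires the conditional probabilities of being a case to order the subjects
consistently across cutting points, which can fail. \citet{GW} related a
particular weighted average of AUCs to Spearman's correlation. \citet{UL} and
\citet{Luk} identified the scores that maximize weighted sums of AUCs, and the
latter showed that such scores are Pareto optimal but can sacrifice one label to
another. To our knowledge, no sharp bound is known on what a common score must
lose when no simultaneously optimal score exists.

This paper gives such bounds, assuming only that the gold standard has a
continuous distribution. Theorem~\ref{thm:crit} finds, for every range of cutting
points, the exact accuracy at which separate good scores force the existence of a
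common informative one. Theorem~\ref{thm:price} bounds the regret of a common
score, with equality under an explicit condition on the range. For example,
suppose that the plausible prevalences run from 5\% to 20\%. Then there is always
a score within $0.233$ of the best attainable AUC at every cutting point, and no
smaller bound is valid, up to rounding. In both theorems the score maximizes
$AUC_I$ for a suitable weight, so the results justify that index without any
model. The main tool is a sharp inequality between $AUC_I$ and the average of the
separately optimal AUCs. It also applies to case definitions that are not nested.

Section 2 introduces the notation and states the results for unrestricted scores.
Section 3 treats linear combinations. Section 4 gives numerical values, and
Section 5 discusses what remains open. The longer proofs are in the Appendix.

\section{A Single Score for All Cutting Points}

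Let $X\in R^p$ be the vector of variables and $Z$ the gold standard, with
continuous distribution function $F$. Then $V=1-F(Z)$ is uniform on $(0,1)$. We
label a cutting point $c$ by its prevalence $t=\pr(Z>c)$, so that the cases are
the subjects with $V\le t$. The plausible prevalences form a nonempty compact set
$T\subset(0,1)$, and
\[
\alpha=\min T,\qquad \beta=\max T,\qquad d_t=t(1-t).
\]
Let $P_x$ be the conditional law of $V$ given $X=x$, and put
$\eta_t=\eta_t(X)=\pr(V\le t\mid X)$. A prime on a random quantity refers to an
independent second subject.

A \emph{score} is a real variable $S=s(X,\xi)$, where $\xi$ is an independent
uniform variable drawn for each subject. Its AUC at $t$, with ties counted as one
half, is
\begin{equation}\label{eq:auc}
A_t(S)=\frac12+\frac{\E\{\sgn(S-S')\,\eta_t(1-\eta_t')\}}{2d_t}
=\frac12+\frac{\E\{\sgn(S-S')(\eta_t-\eta_t')\}}{4d_t}.
\end{equation}
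As is well known \citep{CLV}, the maximum $A_t^*$ is attained by $S=\eta_t$.
Since $|a-b|=a+b-2\min(a,b)$,
\begin{equation}\label{eq:opt}
2d_t(1-A_t^*)=\E\min(\eta_t,\eta_t')-t^2 .
\end{equation}
Since $\E|\eta_t-\eta_s|=|t-s|$, the functions $t\mapsto A_t(S)$ are
equicontinuous on $T$, and $A_t^*$ is continuous.

A \emph{weight} is a probability measure $w$ on $T$, and the index of \citet{WC}
is $AUC_I(S;w)=\int A_t(S)\,w(dt)$. With $w$ we associate
\begin{gather*}
\kappa=\Big\{\int\frac{w(dt)}{1-t}\Big\}^{-1},\qquad
\nu(dt)=\frac{\kappa\,w(dt)}{d_t},\qquad G(v)=\nu\{t:t\ge v\},\\
m=\int\eta_t\,\nu(dt)=\E\{G(V)\mid X\}.
\end{gather*}
By Fubini's theorem,
\begin{equation}\label{eq:kappa}
\E m=\int_0^1G\,dv=1,\qquad \kappa=\int d_t\,\nu(dt)=1-\int_0^12vG\,dv\in[1-\beta,1].
\end{equation}
Integrating (\ref{eq:auc}) gives
$AUC_I(S;w)=\frac12+\E\{\sgn(S-S')(m-m')\}/(4\kappa)$. Hence, as in \citet{UL}
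and \citet{Luk}, the maximizers of $AUC_I$ order the subjects by the regression
function $m$, and $\xi$ matters only for breaking ties. Moreover,
\begin{equation}\label{eq:maxI}
\max_SAUC_I(S;w)=\frac12+\frac{\E|m-m'|}{4\kappa}
=\frac12+\frac{1-\E\min(m,m')}{2\kappa}.
\end{equation}
The average loss from using one score,
$\Gamma(w)=\int A_t^*\,w(dt)-\max_SAUC_I(S;w)$, therefore satisfies
\begin{equation}\label{eq:gamma}
2\kappa\,\Gamma(w)=\E\Big\{\min(m,m')-\int\min(\eta_t,\eta_t')\,\nu(dt)\Big\}.
\end{equation}

Call the components of $(0,\beta]\setminus T$ the \emph{gaps}; one of them is
$(0,\alpha)$. Call a function on $(0,1)$ \emph{admissible} if it is nonincreasing,
constant on each gap, zero on $(\beta,1)$, and has integral one. Up to null sets,
these are exactly the functions $G$ that come from weights.

For $0<v\le\beta$ let $v_-=\max\{t\in T\cup\{0\}:t\le v\}$ and
$v_+=\min\{t\in T:t\ge v\}$, and define
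\[
h(v)=\frac1{v_-+v_+},\qquad M_t=\int_0^th(v)\,dv,\qquad M=M_\beta .
\]
The function $h$ is nonincreasing. It equals $1/(2v)$ on $T$, and $2vh(v)$
averages to one over each gap. So for bounded $f$ that is constant on each gap,
\begin{equation}\label{eq:h}
\int_0^t2v\,h(v)f(v)\,dv=\int_0^tf(v)\,dv\qquad(t\in T).
\end{equation}
For $T=[\alpha,\beta]$ and for $T=\{t_1<\dots<t_K\}$ we have, respectively,
\[
M=1+\frac12\log\frac\beta\alpha,\qquad
M=1+\sum_{i=2}^K\tanh\Big(\frac12\log\frac{t_i}{t_{i-1}}\Big).
\]
These are the formulas of \citet[Theorems 7 and 4]{LW} for the \emph{magnitude}
of the set $\{\log t:t\in T\}$. Thus $M$ is an effective number of cutting
points: it is near one when they are close, and near $K$ when they are far apart.

\subsection{Two Lemmas on $AUC_I$}

The first lemma shows that a score designed for the worst cutting point can
always be found among the maximizers of $AUC_I$.

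\begin{lemma}\label{lem:minimax}
For every continuous function $t\mapsto a_t$ on $T$,
\[
\max_S\min_{t\in T}\{A_t(S)-a_t\}=\min_w\max_S\int\{A_t(S)-a_t\}\,w(dt).
\]
All the extrema are attained, and a maximizer on the left maximizes
$AUC_I(\cdot\,;w)$ for a minimizer $w$ on the right.
\end{lemma}

The second lemma bounds (\ref{eq:gamma}) by a quantity that does not involve $X$.
We state it for arbitrary case definitions $\{V\in D_t\}$.

\begin{lemma}\label{lem:main}
Let $V$ be any real random variable, $(D_t)$ a jointly measurable family of sets,
and $\nu$ a finite measure on the index set. Put $G(v)=\nu\{t:v\in D_t\}$ and
$C(v,v')=\nu\{t:v,v'\in D_t\}$, and assume $\E G(V)=1$. Write
$\eta_t=\pr(V\in D_t\mid X)$ and $m=\E\{G(V)\mid X\}$.
\begin{itemize}
\item[(a)] For every $X$,
\[
\E\Big\{\min(m,m')-\int\min(\eta_t,\eta_t')\,\nu(dt)\Big\}
\le1-\E\big[\min\{G(V),G(V')\}\,C(V,V')\big].
\]
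\item[(b)] If $G\ge1$ on $\bigcup_tD_t$, then there is a joint law of $V$ and a
real $X$, with the given law of $V$, under which $m\equiv1$ and, for every $t$,
\[
\E\min(\eta_t,\eta_t')=\E\big[\min\{G(V),G(V')\}\,\ind\{V,V'\in D_t\}\big].
\]
In particular, equality holds in (a).
\end{itemize}
\end{lemma}
(Both lemmas are proved in Appendix A.)

For cutting points, $D_t=(0,t]$ and $C(v,v')=\min\{G(v),G(v')\}$. Part (a) then
says that, for every weight and every joint distribution,
\begin{equation}\label{eq:perweight}
\Gamma(w)\le\frac{1-\int_0^12vG^2\,dv}{2\big(1-\int_0^12vG\,dv\big)} .
\end{equation}
If $G\ge1$ on $(0,\beta]$, part (b) gives a distribution that attains this bound.
By (\ref{eq:opt}), it satisfies
\begin{equation}\label{eq:extremal}
AUC_I(S;w)=\frac12\ \text{ for all }S,\qquad
2d_t(1-A_t^*)=\int_0^t2v(G-1)\,dv\quad(t\in T).
\end{equation}

\subsection{The Critical Accuracy}

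By (\ref{eq:extremal}), the variables can be informative at every cutting point
while no score beats chance at all of them. The next theorem determines exactly
how informative they can be when this happens.

\begin{theorem}\label{thm:crit}
Let $\tau=\min(\beta,1-\beta)$, suppose that $\tau\in T$, and put
\[
\varepsilon^*=\frac{1-\beta}{2(M_\tau-\tau)} .
\]
\begin{itemize}
\item[(a)] For every $p$ and every joint distribution with
$A_t^*>1-\varepsilon^*$ for all $t\in T$, there is a score with
$\min_{t\in T}A_t(S)>1/2$.
\item[(b)] There is a joint distribution with $p=1$ and
$A_t^*\ge1-\varepsilon^*$ for all $t\in T$, under which every score has
$\min_{t\in T}A_t(S)\le1/2$.
\end{itemize}
\end{theorem}
(The proof is given in Appendix B.)

\begin{remark}
The hypothesis $\tau\in T$ holds for every compact $T\subset(0,1/2]$. It also
holds for every interval with $\alpha\le1-\beta$, and then
\[
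\varepsilon^*=\frac{1-\beta}{2(1-\tau)+\log(\tau/\alpha)} .
\]
Replacing $(Z,S)$ by $(-Z,-S)$ replaces $T$ by $1-T$, so all intervals are
covered. For $T=[\alpha,1-\alpha]$, the extremal variable reveals whether $Z$ lies
in a tail but not which one. This is the mechanism of the example
$Y=Z^2+\text{noise}$, which \citet{WC} use as a null case.
\end{remark}

\subsection{The Minimax Regret}

Define the \emph{price} of $T$ by
\[
\Pi(T)=\sup\ \min_S\ \max_{t\in T}\ \{A_t^*-A_t(S)\},
\]
where the supremum is over all $p$ and all joint distributions. Put
\[
\rho=\frac{M-1}{2(M-\beta)},\qquad r=\frac{2\rho}{1+\sqrt{1-4\beta^2\rho^2}} .
\]

\begin{theorem}\label{thm:price}
For every $T$ and every joint distribution, there are a weight $w$ and a
maximizer $S$ of $AUC_I(\cdot\,;w)$ such that
\[
A_t(S)\ge A_t^*-r\qquad\text{for all }t\in T .
\]
If
\begin{equation}\label{eq:cond}
\beta\{2M-(2M-1)r\}\le1,
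\end{equation}
and in particular if $\beta(2M+3)\le2$, then $\Pi(T)=r$. Whenever $\beta\le1/2$,
we have $\rho\le\Pi(T)\le r\le1.072\,\rho$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm:price}.}
We have $0\le\rho<1/2$, $\rho\le r<1$ and $r=\rho(1+\beta^2r^2)$. The last
equation is equivalent to $(1-r\beta)^2/M=1-2r+r^2\beta^2$. For admissible $G$,
(\ref{eq:h}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
(1-r\beta)^2=\Big\{\int_0^\beta2vh\,(G-r)\,dv\Big\}^2
\le M\int_0^\beta2v(G-r)^2\,dv,
\end{equation}
since $\int_0^\beta2vh^2\,dv=M$. Expanding the square,
\[
1-\int_0^12vG^2\,dv\le2r\Big(1-\int_0^12vG\,dv\Big).
\]
By (\ref{eq:perweight}), $\Gamma(w)\le r$ for every $w$.
Lemma~\ref{lem:minimax} with $a_t=A_t^*$ now gives the first assertion.

Equality holds in (\ref{eq:cs}) for the admissible function equal to
$r+(1-r\beta)h/M$ on $(0,\beta]$. Since $h\ge1/(2\beta)$, condition
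(\ref{eq:cond}) makes this function at least one on $(0,\beta]$. So some
distribution has $\Gamma(w)=r$, and under it every score has regret at least $r$
at some $t\in T$. Since $r\ge(M-1)/(2M)$, the left side of (\ref{eq:cond}) is at
most $\beta(M+3/2)$, which gives the sufficient condition.

Finally, let $\beta\le1/2$. Theorem~\ref{thm:crit}(b) gives
$\Pi(T)\ge1/2-\varepsilon^*=\rho$, and
$r\le2\rho/(1+\sqrt{3/4})\le1.072\,\rho$. \qed

\begin{remark}\label{rem:rare}
Multiplying all prevalences by a constant does not change $M$. As the constant
tends to zero, the price tends to $(1-1/M)/2$. For an interval with
$\beta/\alpha=k$, this limit is $\log k/(4+2\log k)$.
\end{remark}

\begin{remark}
Let $T$ be finite and $X$ uniform on a cohort of $n$ profiles. By
(\ref{eq:rank}) in Appendix A, each $A_t(S)$ is affine in the vector of mean
ranks. This vector ranges over the convex hull of the permutations of
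$((j-\frac12)/n)_{j\le n}$. So the minimax score solves a linear program in an
$n\times n$ doubly stochastic matrix. If estimates with
$\E|\hat\eta_t-\eta_t|\le\delta d_t$ are used in that program, each AUC changes by
at most $\delta/2$. The resulting score then has regret at most $r+2\delta$.
\end{remark}

\subsection{When the Variables Are Highly Accurate}

For rare conditions, the same number $M$ determines within a factor of two how
much a common score inflates a small error.

\begin{theorem}\label{thm:rel}
If $A_t^*\ge1-\varepsilon$ for all $t\in T$, then some score satisfies
\[
1-A_t(S)\le\frac{(2M-1)\varepsilon+\beta}{1-\beta}\qquad\text{for all }t\in T.
\]
Conversely, for $0<\varepsilon\le1/(2M)$ there is a joint distribution with
$A_t^*\ge1-\varepsilon$ on $T$ under which every score has
$1-A_t(S)\ge M\varepsilon$ for some $t\in T$.
\end{theorem}
(The proof is given in Appendix C.)

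\subsection{When Two Gold Standards Compete}

Rival definitions of a condition may rest on different measurements, so that
neither contains the other. Fix the joint law of two events $D_1,D_2$, and define
their price as above, with the supremum over all ways of adjoining $X$.

\begin{theorem}\label{thm:two}
If $D_1$ and $D_2$ have prevalences $t_1,t_2\in(0,1/2]$, their price is exactly
\[
\frac{1-\pr(D_1\mid D_2)\,\pr(D_2\mid D_1)}{\big(\sqrt{1-t_1}+\sqrt{1-t_2}\,\big)^2}.
\]
\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm:two}.}
Equation (\ref{eq:gamma}) and Lemma~\ref{lem:minimax} do not use nestedness for a
finite family. Let $V$ encode the two indicators, and put $a_k=\nu_kt_k$ and
$\zeta=\pr(D_1\mid D_2)\pr(D_2\mid D_1)$. Then $a_1+a_2=1$ and
$\kappa=a_1(1-t_1)+a_2(1-t_2)$. Two intersecting subsets of $\{1,2\}$ are nested,
so $C(v,v')=\min\{G(v),G(v')\}$ whenever $C(v,v')>0$. The bound in
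Lemma~\ref{lem:main}(a) is therefore
\[
1-\E\,C(V,V')^2=1-\sum_{j,k}\nu_j\nu_k\,\pr(D_j\cap D_k)^2=2a_1a_2(1-\zeta).
\]
Thus $\Gamma(w)\le a_1a_2(1-\zeta)/\kappa$. By the Cauchy--Schwarz inequality,
this is at most the stated value, with equality when
$a_1:a_2=\sqrt{1-t_2}:\sqrt{1-t_1}$. For that weight, $\nu_k\ge1$ is equivalent to
$(1-t_1)(1-t_2)\ge t_k^2$, which holds. Lemmas \ref{lem:main}(b) and
\ref{lem:minimax} complete the proof. \qed

\section{Linear Combinations of Variables}

Now require both the common score and its competitors to be linear, and define
\[
\Pi_{\rm lin}(T)=\sup\ \inf_{l\in R^p}\ \sup_{t\in T,\ \tilde l\in R^p}
\{A_t(\tilde l^{\,T}X)-A_t(l^TX)\},
\]
with the outer supremum again over all $p$ and all joint distributions. The value
$l=0$ is allowed and has AUC $1/2$. Here we can use a weight that does not depend
on the distribution.

\begin{theorem}\label{thm:lin}
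Let $w_0$ put mass $1/2$ on each of $\alpha$ and $\beta$. If $S_0$ maximizes
$AUC_I(\cdot\,;w_0)$ to within $\delta\ge0$ over any class of scores, then every
$S$ in that class satisfies
\begin{equation}\label{eq:lin}
A_t(S)-A_t(S_0)\le\frac{\beta-\alpha}{d_\alpha+d_\beta}+2\delta
\qquad(\alpha\le t\le\beta).
\end{equation}
Moreover,
\[
\min\Big(\frac12,\frac{\beta-\alpha}{\alpha+\beta}\Big)\le\Pi_{\rm lin}(T)
\le\min\Big(\frac12,\frac{\beta-\alpha}{d_\alpha+d_\beta}\Big),
\]
and two variables suffice for the lower bound.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm:lin}.}
We may assume $\alpha<\beta$. By (\ref{eq:auc}), the function
$\phi(t)=d_t\{A_t(S)-A_t(S_0)\}$ is 1-Lipschitz. With
$\theta=d_\beta/(d_\alpha+d_\beta)$, the assumption on $S_0$ gives
\[
\theta\phi(\alpha)+(1-\theta)\phi(\beta)
\le\frac{2\delta\,d_\alpha d_\beta}{d_\alpha+d_\beta}\le2\delta d_t .
\]
Hence $\phi(t)\le2\delta d_t+\theta(t-\alpha)+(1-\theta)(\beta-t)$. The last two
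terms form an affine function that agrees at $\alpha$ and $\beta$ with the concave
function $d_t(\beta-\alpha)/(d_\alpha+d_\beta)$. This proves (\ref{eq:lin}).
Letting $\delta\to0$, or taking $l=0$, gives the upper bound.

Let $q$ be the claimed lower bound, and put $x_1=(1,0)^T$, $x_2=(0,1)^T$ and
$x_3=(-1,-1)^T$. Let $X$ equal $x_2$, $x_1$, $x_3$ or $0$ according as $V$ lies in
$(0,q\alpha]$, $(q\alpha,\alpha]$, $(\alpha,\beta]$ or $(\beta,1)$. The
coefficients $(1,1)$ give $A_\alpha=1$, and the coefficients $(1,-2)$ give
$A_\beta=1-q\alpha/\beta$. The choice $l=0$ has regret $1/2\ge q$ at $\alpha$.

If $l\ne0$, then $l^Tx_j<0$ for some $j$. If $l^Tx_3<0$, then
$A_\beta\le\alpha/\beta$, and the regret at $\beta$ is at least
$(\beta-\alpha-q\alpha)/\beta\ge q$. Otherwise the cases at $x_1$ or those at
$x_2$ score below all the controls for the cutting point $\alpha$. The regret there
is then at least $\min(q,1-q)=q$. \qed

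\begin{remark}
The two bounds differ by a factor of at most $1/(1-\beta)$. In the limit of
Remark~\ref{rem:rare}, the linear price is $\min\{1/2,(k-1)/(k+1)\}$. For narrow
ranges this is about twice the unrestricted price, and it reaches $1/2$ at $k=3$.
For $k\le3$, maximizing $AUC_I$ with the weight $w_0$ is minimax in this limit.
\end{remark}

\section{Numerical Values}

Table~\ref{tab} evaluates the formulas for several intervals. The first four rows
satisfy (\ref{eq:cond}), so their price is exact. In those rows the price is
almost equal to the critical AUC minus $1/2$. Any accuracy in excess of the
critical level therefore passes almost entirely to the common score. One weight
considered by \citet{WC} is uniform within one standard deviation of the center.
For normal $Z$ this range is $[0.159,0.841]$, and its critical AUC is $0.906$.

\begin{table}[ht]
\centering\small
\caption{Critical AUC and prices for $T=[\alpha,\beta]$, rounded to three
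decimals. A pair of numbers gives a lower and an upper bound.}\label{tab}
\vspace{6pt}
\begin{tabular}{ccccc}
\hline
$[\alpha,\beta]$&$M$&$1-\varepsilon^*$&$\Pi$&$\Pi_{\rm lin}$\\
\hline
$[0.08,0.12]$&1.203&0.594&0.094&0.200--0.223\\
$[0.05,0.10]$&1.347&0.639&0.139&0.333--0.364\\
$[0.05,0.20]$&1.693&0.732&0.233&0.500\\
$[0.01,0.20]$&2.498&0.826&0.327&0.500\\
$[0.25,0.75]$&1.549&0.833&0.333--0.370&0.500\\
$[0.10,0.70]$&1.973&0.880&0.380--0.414&0.500\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}

An index can be made independent of the cutting point by averaging, but a score
pays for that independence. The cost is zero under joint normality. In general it
is bounded in terms of the plausible prevalences alone, whatever the number of
variables. Among unrestricted scores, maximizing $AUC_I$ with the right weight and
tie-breaking loses no more than is unavoidable. That weight depends on the joint
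distribution, so Theorem~\ref{thm:price} is not a guarantee at every cutting point
for a weight fixed in advance. For a fixed weight, (\ref{eq:perweight}) bounds the
average loss.

The critical accuracy is determined here for every interval. The price is
determined exactly only under (\ref{eq:cond}) or in the setting of
Theorem~\ref{thm:two}; in the other cases we have proved bounds. The best constant
between $M$ and $2M-1$ in Theorem~\ref{thm:rel} is also left open. The results
concern the population, so the lower bounds persist with any amount of data, while
an estimated score incurs estimation error in addition to the upper bounds.

\section*{Appendix A: Proofs of the Lemmas}

\noindent{\bf Proof of Lemma \ref{lem:minimax}.}
Given a score $S$ with distribution function $F_S$, let
$U=F_S(S-)+\tilde\xi\{F_S(S)-F_S(S-)\}$, where $\tilde\xi$ is a further
independent uniform variable. Then $U$ is uniform, and
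$\E\{\sgn(S-S')\mid S,X\}=\E(2U-1\mid S,X)$. With $u(X)=\E(U\mid X)$, equation
(\ref{eq:auc}) becomes
\begin{equation}\label{eq:rank}
A_t(S)=\frac12+\frac{\E[\{u(X)-\frac12\}\eta_t]}{d_t}.
\end{equation}
Conversely, every coupling of $X$ with a uniform variable $U$ is realized by a
score, namely the conditional quantile of $U$ given $X$ at level $\xi$.

Let $\mathcal U$ be the set of functions $\E(U\mid X)$ over all such couplings.
It is a bounded subset of $L^2$ of the law of $X$, and it is convex because
couplings can be mixed. It is also closed. Indeed, if $u_n\to u$, the
corresponding couplings are tight. A weak limit has the same marginals and
satisfies $\E\{f(X)U\}=\E\{f(X)u(X)\}$ for all bounded continuous $f$. Hence
$\mathcal U$ is weakly compact.

The weights form a compact convex set under weak convergence of measures. By
(\ref{eq:rank}), $\int(A_t-a_t)\,w(dt)$ is affine and continuous in each of $u$
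and $w$. A function on a product of compact convex sets with this property has a
saddle point \citep{Sion}. The lemma follows, since the minimum over $w$ for fixed
$u$ equals the minimum over $t$. \qed

\medskip
The next proof uses the standard device of writing a minimum as an inner product
of indicators. \citet{Cole} use it for a similar purpose in scheduling.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:main}.}
(a) Let $H$ be the $L^2$ space of the product of $\nu$ and Lebesgue measure on
$(0,\infty)$. For $G(v)>0$ put
\[
\varphi_v(t)=\frac{\ind\{v\in D_t\}}{G(v)},\qquad
e_v(t,a)=\ind\{a<\varphi_v(t)\}.
\]
Then $e_v$ is a unit vector of $H$, and
\begin{equation}\label{eq:inner}
\langle e_v,e_{v'}\rangle=\int\min(\varphi_v,\varphi_{v'})\,d\nu
=\frac{C(v,v')}{\max\{G(v),G(v')\}}.
\end{equation}
For $m(x)>0$ define the probability measure $\hat P_x(dv)=G(v)P_x(dv)/m(x)$ and
the vector $b(x)=\int e_v\,\hat P_x(dv)$. Put $b(x)=0$ if $m(x)=0$. In both cases
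$\|b(x)\|\le1$. For $m(x)>0$ we have
$\eta_t(x)/m(x)\ge\int\varphi_v(t)\,\hat P_x(dv)$. Since the minimum is concave,
when $m,m'>0$,
\[
\int\min(\eta_t,\eta_t')\,\nu(dt)
\ge\min(m,m')\int\min\Big(\frac{\eta_t}m,\frac{\eta_t'}{m'}\Big)\nu(dt)
\ge\min(m,m')\,\langle b,b'\rangle .
\]
The inequality between the outer terms is trivial if $mm'=0$.

For $z>0$ let $q_z=\pr(m>z)$ and $b_z=\E(b\mid m>z)$, with $b_z=0$ if $q_z=0$. We
have $\min(m,m')=\int_0^\infty\ind\{m>z\}\ind\{m'>z\}\,dz$ and
$\int_0^\infty q_z\,dz=\E m=1$. By independence, the left side of (a) is at most
\begin{align*}
\E\{\min(m,m')(1-\langle b,b'\rangle)\}
&=\int_0^\infty q_z^2\,(1-\|b_z\|^2)\,dz\\
&\le\int_0^\infty q_z\,(1-\|b_z\|^2)\,dz
\le1-\Big\|\int_0^\infty q_zb_z\,dz\Big\|^2,
\end{align*}
where the last step is Jensen's inequality. Finally,
$\int_0^\infty q_zb_z\,dz=\E(mb)=\E\{G(V)e_V\}$. By (\ref{eq:inner}), its squared
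norm is $\E[\min\{G(V),G(V')\}C(V,V')]$.

(b) Let $P$ be the law of $V$, and let $X$ have law $G(v)P(dv)$. Given $X=x$, put
$V=x$ with probability $1/G(x)$, and otherwise draw $V$ from $P(\cdot\mid G=0)$.
(If $P(G=0)=0$, then $G=1$ almost surely and the second alternative does not
occur.) Then $V$ has law $P$, $m\equiv1$, and $\eta_t(x)=\ind\{x\in D_t\}/G(x)$.
The stated formula follows from
$G(x)G(x')\min\{1/G(x),1/G(x')\}=\min\{G(x),G(x')\}$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:crit}}

(b) Put $G=1+2\varepsilon^*(h-1)$ on $(0,\tau]$, $G=1$ on $(\tau,\beta]$, and
$G=0$ on $(\beta,1)$. On $(0,\tau]$ we have $h\ge1/(2\tau)\ge1$. So $G$ is
nonincreasing and is at least one on $(0,\beta]$. Its integral is
$\beta+2\varepsilon^*(M_\tau-\tau)=1$, so it is admissible. Take the distribution
in (\ref{eq:extremal}). Every score has $AUC_I=1/2$, and hence
$\min_tA_t(S)\le1/2$. By (\ref{eq:h}), for $t\in T$,
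\[
2d_t(1-A_t^*)=2\varepsilon^*\int_0^{\min(t,\tau)}2v(h-1)\,dv
=2\varepsilon^*d_{\min(t,\tau)}\le2\varepsilon^*d_t .
\]
The last inequality holds because $t\le\beta\le1-\tau$.

\medskip
(a) Suppose that no score has $\min_tA_t(S)>1/2$, and put
$\varepsilon=\max_{t\in T}(1-A_t^*)$. We show that $\varepsilon\ge\varepsilon^*$.
By Lemma~\ref{lem:minimax} and (\ref{eq:maxI}), there is a weight for which $m=1$
almost surely. For its function $G$, put
\[
y=G-1,\qquad I(t)=\int_0^t2v\,y(v)\,dv .
\]
Since $\int_0^\beta y\,dv=1-\beta$, there is a smallest $t_1\le\beta$ with
$\int_0^{t_1}y\,dv=1-\beta$. As $y$ is nonincreasing, it is positive on $(0,t_1)$.

\medskip
\emph{Step 1: $I(t)\le2\varepsilon d_t$ for $t\in T$.}
Because $m'=1$,
\[
\eta_t=\eta_tm'\ge\iint_{(0,t]^2}G(v')\,P_X(dv)P_{X'}(dv').
\]
The same holds with the subjects interchanged. Taking the minimum and then the
expectation,
\[
\E\min(\eta_t,\eta_t')\ge\iint_{(0,t]^2}\min\{G(v),G(v')\}\,dv\,dv'=t^2+I(t).
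\]
Now apply (\ref{eq:opt}).

\medskip
\emph{Step 2: $I(t_1)\le2\varepsilon d_\beta$.}
The equation $m(x)=1$ says that $\int_{(0,\beta]}y\,dP_x=1-\eta_\beta(x)$. So we
can multiply the restriction of $P_x$ to $\{y>0\}$ by a factor in $[0,1]$ to
obtain a measure $Q_x$ with $\int y\,dQ_x=1-\eta_\beta(x)$. Its total mass is at
most $\eta_\beta(x)$. Therefore
\[
\eta_\beta(1-\eta_\beta')\ge\iint y(v')\,Q_X(dv)Q_{X'}(dv'),
\]
and likewise with the subjects interchanged. The measure $\sigma=\E Q_X$ is at
most Lebesgue measure and satisfies $\int y\,d\sigma=1-\beta$. Put
$\mu(dv)=y(v)\sigma(dv)$. By (\ref{eq:opt}),
\begin{align*}
2\varepsilon d_\beta
&\ge\E\min\{\eta_\beta(1-\eta_\beta'),\,\eta_\beta'(1-\eta_\beta)\}\\
&\ge\iint\min\{y(v),y(v')\}\,\sigma(dv)\sigma(dv')
=\int_0^\infty\mu\{y<1/z\}^2\,dz .
\end{align*}
Let $\mu_1$ have density $y$ on $(0,t_1)$. Both $\mu$ and $\mu_1$ have mass
$1-\beta$. For $a>0$ the set $\{y\ge a\}$ is an initial interval, so
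\[
\mu\{y\ge a\}\le\min\Big(1-\beta,\int_{\{y\ge a\}}y\,dv\Big)=\mu_1\{y\ge a\}.
\]
Hence $\mu\{y<a\}\ge\mu_1\{y<a\}$, and
\[
2\varepsilon d_\beta\ge\int_0^\infty\mu_1\{y<1/z\}^2\,dz
=\iint_{(0,t_1)^2}\min\{y(v),y(v')\}\,dv\,dv'=I(t_1).
\]

\emph{Step 3: combining the constraints.}
If $t_1\le\tau$, let $t_2=(t_1)_+$, which lies in $T$ and is at most $\tau$. If
$t_1>\tau$, let $t_2=t_1$; in this case $\tau=1-\beta$ and $d_\beta=d_\tau$. Since
$y$ is constant on gaps, it is positive on $(0,t_2)$ in both cases. Thus
$J(t)=I(\min(t,t_2))$ is nondecreasing. As $d_t$ increases on $(0,\tau]$, Steps 1
and 2 give
\begin{equation}\label{eq:J}
J(t)\le2\varepsilon\,d_{\min(t,\tau)}\qquad
\text{for }t\in(T\cap(0,\tau])\cup\{0,1\}.
\end{equation}
Let $\bar h=h$ on $(0,\tau]$ and $\bar h=1/(2\tau)$ on $(\tau,1]$. By
(\ref{eq:h}), and because $2v\bar h(v)\ge1$ for $v>\tau$,
\[
1-\beta\le\int_0^{t_2}y\,dv\le\int_0^{t_2}2v\,\bar h\,y\,dv=\int_0^1\bar h\,dJ .
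\]
The function $\bar h$ is nonincreasing, and is constant on the gaps below $\tau$
and on $[\tau,1]$. So each set $\{\bar h>z\}$ is an initial interval, possibly
empty, whose right endpoint $s_z$ belongs to the set in (\ref{eq:J}).
Consequently,
\begin{align*}
1-\beta\le\int_0^\infty J(s_z)\,dz
&\le2\varepsilon\int_0^\infty d_{\min(s_z,\tau)}\,dz\\
&=2\varepsilon\int_0^\tau(1-2v)h(v)\,dv=2\varepsilon(M_\tau-\tau).
\end{align*}
This is $\varepsilon\ge\varepsilon^*$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:rel}}

For the first assertion, by Lemma~\ref{lem:minimax} it suffices to bound
$1-\max_SAUC_I(S;w)$ for each weight. By equicontinuity we may assume that $w$ has
finite support $t_1<\dots<t_K$. Put $t_0=0$, $\nu_k=\nu\{t_k\}$ and
\[
G_i=\sum_{k\ge i}\nu_k,\qquad
\tilde G_i=\frac1{G_i}\sum_{k\ge i}\frac{\nu_k}{t_k},\qquad
\tilde\nu_i=\tilde G_i-\tilde G_{i+1},
\]
with $\tilde G_{K+1}=0$. The number $\tilde G_i$ is a weighted average of the
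decreasing sequence $1/t_k$ over $k\ge i$. So $\tilde\nu_i\ge0$ and
$\tilde G_i\le1/t_i$.

When $m>0$, put $f_k=\eta_{t_k}/m$, $f_0=0$ and $n_i=f_i-f_{i-1}\ge0$. Then
$\sum_in_iG_i=\sum_k\nu_kf_k=1$. When $m=0$, put $f_k=0$. As in Step 1 of
Appendix B, when $m,m'>0$,
\[
\min(f_k,f_k')\ge\sum_{i,j\le k}n_in_j'\,G_{\max(i,j)} .
\]
It follows that
\[
\sum_k\tilde\nu_k\min(f_k,f_k')
\ge\sum_{i,j}n_in_j'\,G_{\max(i,j)}\tilde G_{\max(i,j)}
=\sum_k\frac{\nu_k}{t_k}f_kf_k' .
\]
Multiply by $\min(m,m')$ and take expectations. Since $\sum_k\nu_kt_k=1$, the
Cauchy--Schwarz inequality gives
\begin{align*}
\sum_k\tilde\nu_k\,\E\min(\eta_{t_k},\eta_{t_k}')
&\ge\int_0^\infty\sum_k\frac{\nu_k}{t_k}\big[\E(f_k\ind\{m>z\})\big]^2dz\\
&\ge\int_0^\infty\pr(m>z)^2\,dz=\E\min(m,m').
\end{align*}
By (\ref{eq:opt}), the left side is at most
$\sum_k\tilde\nu_k(t_k^2+2\varepsilon t_k)$. Summing by parts,
\[
\sum_k\tilde\nu_kt_k^2\le\sum_i\frac{t_i^2-t_{i-1}^2}{t_i}\le2\beta,\qquad
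\sum_k\tilde\nu_kt_k\le\sum_i\frac{t_i-t_{i-1}}{t_i}
\le\int_0^\beta\frac{dv}{v_+}\le2M-1 .
\]
The last inequality uses $1/v_+=h$ on $(0,\alpha)$, where the integral is one,
and $1/v_+\le2h$ elsewhere. By (\ref{eq:kappa}) and (\ref{eq:maxI}),
\[
1-\max_SAUC_I(S;w)=\frac{\kappa-1+\E\min(m,m')}{2\kappa}
\le\frac{(2M-1)\varepsilon+\beta}{1-\beta}.
\]

For the converse, let $g=1+2\varepsilon(1-\beta)h$ on $(0,\beta]$. Its integral is
$\gamma=\beta+2M\varepsilon(1-\beta)\le1$. Let $X$ have density $g$ on $(0,\beta]$
and an atom of mass $1-\gamma$ at zero. Given $X=x>0$, put $V=x$ with probability
$1/g(x)$. In all other cases draw $V$ uniformly from $(\beta,1)$. Then $V$ is
uniform and, for $t\in T$,
\[
\E\min(\eta_t,\eta_t')=\int_0^t2vg\,dv=t^2+2\varepsilon(1-\beta)t .
\]
So $A_t^*\ge1-\varepsilon$ by (\ref{eq:opt}). For the weight with $G=g/\gamma$ on
$(0,\beta]$, we have $m=\ind\{X>0\}/\gamma$ and $\E\min(m,m')=\gamma$. Hence
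\[
1-\max_SAUC_I(S;w)=\frac12-\frac{1-\gamma}{2\kappa}
\ge\frac12-\frac{1-\gamma}{2(1-\beta)}=M\varepsilon .
\]
Every score therefore has $1-A_t(S)\ge M\varepsilon$ for some $t\in T$. \qed

\end{document}
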